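# Beyond Fixed Dimension: The Optimal Rate for Ordinal Embedding on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings with hundreds of coordinates are routinely learned from comparisons of the form "is $i$ closer to $j$ than to $k$?". The recovery theory for exact comparisons, however, treats the dimension as a constant and needs exponentially many points. We determine the optimal rate of recovery, including its dependence on the dimension, for $n$ uniformly random points on a sphere in $\mathbb R^d$. From $M$ random triplet or quadruple comparisons, a polynomial-time algorithm recovers the points up to an orthogonal map with root-mean-square error $O(nd/M)$, and no method does better by more than a constant factor. The constants do not depend on $d$, and the result holds for all $d\ge3$ once $n$ and $M/n$ exceed a multiple of $d\log^2 n$. In particular, the optimal error is of order $d/n^2$ given all triplets, and $d/n^3$ given the full ranking of the distances.

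## 1 Introduction

Ordinal embedding, or non-metric multidimensional scaling, is the problem of recovering points from comparisons between their distances [1, 2]. A basic question is how accurately the comparisons determine the points.

The established answer goes through the density of the sample. If $n$ points fill a region of $\mathbb R^d$, their comparisons determine them in the limit [3], and for random points the full ranking of distances gives error $O((\log n/n)^{1/d})$ [4]. Whether this rate is optimal was left open in [4]. Ellenberg and Jain [5] asked how the rate depends on $d$. Their experiments with $d\le5$ suggest that all triplets locate random points to within about $n^{-2}$.

We resolve the question of the optimal rate in the spherical model, where points are uniform on a sphere and comparing distances is the same as comparing cosine similarities. This is the usual geometry of contrastive representations [6]. We show (Theorem 3) that $M$ random comparisons allow recovery in polynomial time with root-mean-square error

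$$O\!\left(\frac{nd}{M}\right).$$

The bound has no logarithmic factor and no hidden dependence on $d$. It holds from $M\approx nd\log^2n$ up to the complete set of comparisons, and from $d=3$ up to $d\approx n/\log^2n$. We then show (Theorem 4) that it cannot be improved, whichever $M$ comparisons are chosen in advance.

The algorithm starts from a spectral estimate (Theorem 2) and repeatedly halves its error (Theorem 1).

### 1.1 An Illustrative Example

The following heuristic explains the rate. Suppose every point except $x_1$ is known. Each of the roughly $k=M/n$ comparisons involving $x_1$ places it on one side of a known hyperplane. An estimate with relative error $\delta$ disagrees with about a $\delta$ fraction of them. Averaging the disagreements measures the error of the estimate with noise about $\sqrt{\delta d/k}$. This is smaller than $\delta$ until $\delta\approx d/k=nd/M$.

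Three difficulties appear when all points are unknown. First, the hyperplanes are built from the points being estimated, so as many as $n^4$ answers depend on only $n$ random vectors. Second, errors in the other points need not average out. If they have all been stretched by a symmetric matrix $I+B$, the best fit for $x_1$ points along $(I-B)x_1$ to first order, and no progress is made. Third, when $d$ is large, an error that is small on average can be very large in a few directions.

We handle the first difficulty by using fresh *points* in every round. The second is removed by an explicit linear correction, and the third by resetting the unreliable directions to the spectral estimate.

### 1.2 Guarantees Beyond Dense Samples

The quantity $(\log n/n)^{1/d}$ does not tend to zero once $d\ge\log n$. For larger $d$, any two sample points are nearly orthogonal, and arguments based on close neighbors have nothing to work with. Recovery is nevertheless very accurate. For $d=\sqrt n$, for instance, all triplets determine the points to within order $n^{-3/2}$.

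## 2 Related Work

Consistency of ordinal embedding was proved by Kleindessner and von Luxburg [3]. Arias-Castro [4] bounded the maximum error by the covering radius of the sample for quadruples, and stated a square-root bound for triplets. Ellenberg and Jain [5] found the worst-case exponent on the line. Uniqueness in the large-sample limit has since been extended to unfolding [7] and to the sphere [8]. These results keep the dimension fixed. They apply to every embedding consistent with the data and to general point sets, whereas we study the best attainable error for random points.

A second line of work allows $d$ to grow. For noisy triplets with a known link function, Jain, Jamieson and Nowak [9] give recovery bounds that decay as $M^{-1/2}$, and Ghosh, Chen and Yue [10] give a landmark method. Alon et al. [11] show that about $nd/\epsilon$ exact comparisons suffice to *predict* new comparisons with error $\epsilon$. Prediction alone does not bound the distance to the true configuration: when every comparison is observed, there is nothing left to predict.

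Locating one point among known ones is a form of one-bit compressed sensing, where error inversely proportional to the number of measurements is known up to logarithms [12, 13, 14]. Our update also draws on margin-based localization [15] and smoothed scores [16]. Using fresh data in each round and restoring regularity between rounds are familiar devices in matrix completion [17, 18]. Our spectral estimate follows the use of spherical harmonics for random geometric graphs [19]. The lower bound counts answer patterns, as in [11, 12, 20].

## 3 Preliminaries

Let $d\ge3$, $n\ge4$ and $\mathbb S=\{x\in\mathbb R^d:|x|=\sqrt d\}$. With this radius, a uniform point satisfies $\mathbb E\,xx^\top=I$. We write $a(x,x')=\langle x,x'\rangle/\sqrt d$. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The letters $c,C$ denote positive constants that never depend on $n$, $d$ or $M$.

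### 3.1 Problem Statement and Goal

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S$. Comparing the pairs $\{i,j\}$ and $\{k,l\}$ reveals which is closer, that is,

$$s_{ijkl}=\operatorname{sign}\big(a(x_i,x_j)-a(x_k,x_l)\big).$$

The comparison is a **triplet** ($q=3$) if the pairs share one index, and a **quadruple** ($q=4$) if they are disjoint. Fix $q$. Each of the $3\binom nq$ comparisons is observed independently with a known probability $p\in(0,1]$. We write $\omega_{ijkl}$ for the indicator of observation, and $M=3p\binom nq$ for the expected number observed.

The goal is to output $y=(y_1,\dots,y_n)$ with small **error**

$$\operatorname{err}(y)=\min_{O\text{ orthogonal}}\Big(\frac1{nd}\sum_{i=1}^n|y_i-Ox_i|^2\Big)^{1/2}.$$

### 3.2 Active and Retired Points

All points begin **active**. From time to time our algorithms **retire** a predetermined batch of indices and freeze its data. Every active point is then updated by the same rule. The rule uses the point's own data, the data of retired points, and comparisons between the point and the batches just retired.

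Assign each indicator $\omega$ that is used to the active point that uses it. No indicator is assigned twice. Hence, conditionally on the positions and indicators of the retired points, the active points together with their data are i.i.d. We drop the index and write $(x,w)$ for a generic active point and its current estimate. Expectations involving a generic point refer to this conditional law.

### 3.3 Two Measures of Size

For a random vector $u$, let

$$\varepsilon(u)=\big(\mathbb E|u|^2/d\big)^{1/2},\qquad \sigma(u)=\|\mathbb E\,uu^\top\|^{1/2}.$$

These measure $u$ in an average direction and in the worst direction. Both satisfy the triangle inequality, and $\varepsilon(u)\le\sigma(u)$ in $\mathbb R^d$.

## 4 Improving an Estimate

### 4.1 Desirable Properties of Estimates

Throughout, $\theta$ is a small absolute constant, fixed in Appendix B. Small average error is not enough for our analysis. We also need the error not to concentrate on a few directions or a few points.

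**Definition 1.** An estimate $w\in\mathbb S$ is **$\delta$-accurate** if, for some orthogonal $O$, the error $e=w-Ox$ satisfies

$$\varepsilon(e)\le\delta,\qquad\sigma(e)\le\theta,\qquad \mathbb E|e|^4/d^2\le\theta^2\delta^2 .$$

We maintain the last two conditions with the help of a second estimate, which is coarse but reliable.

**Definition 2.** An estimate $v\in\mathbb S$ is a **pilot** if, for some orthogonal $O$,

$$\sigma(v-Ox)\le\theta^3,\qquad\Pr\big[|v-Ox|>\theta^3\sqrt d\big]\le n^{-20}.$$

In both definitions $O$ may depend on the retired points. A pilot remains a pilot when more points retire, and it is $\theta^3$-accurate for $n\ge C$.

### 4.2 The Halving Theorem

Our main tool is a procedure, REFINE, specified in Appendix B. It averages the disagreements between observed and predicted comparisons, corrects the linear distortion, and resets unreliable directions to the pilot.

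**Theorem 1 (Halving Theorem).** *Let $n\ge C$, $m\ge Cd\log n$ and $n^{-3}\le\delta\le\theta^3$. Suppose $v$ is a pilot and $w$ is $\delta$-accurate. Then REFINE$(\delta,m)$ retires $(q+1)m$ points and produces a $\delta/2$-accurate estimate, except with probability at most*

$$C\left(\frac{d}{p\,m^{q-1}\delta}+\frac dm\right).$$

Here $pm^{q-1}$ is the expected number of comparisons read by each active point. Thus progress continues down to the scale predicted in Section 1.1. Early rounds need far fewer points than late ones, which is why repeating the step costs no logarithmic factor in the error.

## 5 Obtaining a Pilot

To start the iteration, we record how often each point $j$ of a retired batch wins its comparisons at an active point $i$. Up to a common scale, the $d$ leading principal components of these records approximate an orthogonal image of $x_i$. The procedure is specified in Appendix C.

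**Theorem 2.** *If $\min\{n,M/n\}\ge Cd\log^2n$, then PILOT retires at most $n/6$ points and produces a pilot with probability at least $1-1/n$.*

## 6 The Optimal Rate of Recovery

Theorems 1 and 2 locate the points that are never retired. Running them twice, with different retired sets, locates all points.

**Theorem 3.** *For every $\beta\in(0,1)$ there are a constant $C_\beta$ and a polynomial-time algorithm with the following property. If $d\ge3$, $q\in\{3,4\}$ and $\min\{n,M/n\}\ge C_\beta\,d\log^2n$, then with probability at least $1-\beta$ its output satisfies*

$$\operatorname{err}(y)\le C_\beta\,\frac{nd}{M}.$$

Running time is measured in real arithmetic, with singular value decompositions and scalar functions evaluated exactly.

Since $M$ comparisons have a limited number of possible answer patterns, they cannot distinguish configurations at a finer scale.

**Theorem 4.** *Let $d\ge3$, $n\ge3d\log n$ and $nd\le M\le n^4$. Fix any set of at most $M$ comparisons, of either type. Every estimator $y$ based on their answers satisfies*

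$$\Pr\Big[\operatorname{err}(y)\le c\,\frac{nd}M\Big]\le e^{-nd}.$$

In our sampling model, at most $2M$ comparisons are observed except with probability $e^{-M/3}$, and Theorem 4 applies conditionally on the observed set. Thus the optimal error is $\Theta(nd/M)$ throughout the range of Theorem 3. Taking $p=1$ gives $\Theta(d/n^2)$ for all triplets and $\Theta(d/n^3)$ for the full ranking of distances.

## 7 Discussion

For random points on the sphere, reaching a small error $\epsilon$ takes order $1/\epsilon$ random comparisons per unknown coordinate. This matches, up to a constant, the heuristic cost of locating each point with all the others known, and it is achievable efficiently.

Our proof uses the rotational symmetry of the distribution and concerns root-mean-square error. It does not show that *every* consistent embedding attains the rate. Dimension-free bounds for general distributions and for the maximum error remain to be found.

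## A Technical Lemmas

### A.1 Further notation

For $x\in\mathbb S$, let $P_x=I-xx^\top/d$. Let $N(y)=\sqrt d\,y/|y|$, with $N(0)$ any fixed point of $\mathbb S$. Since $N(y)$ is a nearest point of $\mathbb S$, we have $|N(y)-x|\le2|y-x|$ for all $x\in\mathbb S$. We write $\|r\|_k=(\mathbb E|r|^k)^{1/k}$ for a real random variable, and $\|\varphi\|_{L^2}$ for the Lebesgue norm of a function on $\mathbb R$.

Let $A=a(x,x')$, where $x\in\mathbb S$ is fixed and $x'$ is uniform. Its density is proportional to $(1-t^2/d)^{(d-3)/2}$ on $(-\sqrt d,\sqrt d)$, and is at most $C$. Put $G(t)=\mathbb E\operatorname{sign}(t-A)$. Then $G$ is odd and $C$-Lipschitz, and $G(A)$ is uniform on $[-1,1]$.

### A.2 Useful moment and concentration bounds

Let $r$ be a random scalar, $u,w$ random vectors, $u'$ a random vector independent of $u$, and $B$ a fixed matrix. Cauchy–Schwarz and the definition of $\sigma$ give

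$$
\begin{gathered}
|\mathbb E\,rw|\le\|r\|_2\,\sigma(w),\qquad\|\mathbb E\,uw^\top\|_F\le\sqrt d\,\varepsilon(u)\sigma(w),\qquad\|\mathbb E\,uw^\top\|\le\sigma(u)\sigma(w),\\
\varepsilon(Bw)\le\sigma(w)\|B\|_F/\sqrt d,\qquad\|a(u,u')\|_2\le\varepsilon(u)\sigma(u').
\end{gathered}\tag{1}
$$

For uniform $x$ and a unit vector $\nu$, the even moments of $\langle x,\nu\rangle$ are at most those of a standard Gaussian. Moreover,

$$\mathbb E\big[(x^\top Bx)\,xx^\top\big]=\frac d{d+2}\big(B+B^\top+(\operatorname{tr}B)I\big),\qquad\mathbb E|Bx|^4\le3\|B\|_F^4.\tag{2}$$

We use two published concentration inequalities.

**Lemma 1** ([21]). *Let $Y_1,\dots,Y_m$ be i.i.d. vectors with $|Y_j|\le L$ and $\|\mathbb E\,Y_jY_j^\top\|\le1$. For $0<t\le1$,*

$$\Pr\Big[\Big\|\frac1m\sum_jY_jY_j^\top-\mathbb E\,Y_1Y_1^\top\Big\|>t\Big]\le4m^2e^{-cmt^2/L^2}.$$

The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-dimensional approximation.

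**Lemma 2** ([22]). *Let $Y_j$ be independent centered Euclidean vectors with $|Y_j|\le L$ and $\sum_j\mathbb E|Y_j|^2\le V$. Then $|\sum_jY_j|\le C(\sqrt{Vt}+Lt)$ with probability at least $1-2e^{-t}$.*

### A.3 Perturbed thresholds

Let $\mathcal M\varphi(t)$ be the supremum of the averages of $|\varphi|$ over closed intervals containing $t$. By the Hardy–Littlewood maximal inequality, any $T$ with density at most $C$ satisfies

$$\|\mathcal M\varphi(T)\|_2\le C\|\varphi\|_{L^2}.\tag{3}$$

This lets us handle errors that depend arbitrarily on the true positions.

**Lemma 3.** *Let $T$ have density at most $C$, and let $b$ be any random variable on the same space. Then $\Phi(s)=\Pr[|T-s|\le|b|]$ satisfies $\|\Phi\|_{L^2}\le C\|b\|_2$.*

*Proof.* For every $\varphi\in L^2$,

$$\int\Phi|\varphi|=\mathbb E\int_{T-|b|}^{T+|b|}|\varphi|\le2\,\mathbb E\big[|b|\,\mathcal M\varphi(T)\big]\le C\|b\|_2\|\varphi\|_{L^2}.\qquad\square$$

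### A.4 A weight function

Let $\gamma\in(0,1/2)$. We write $C_\gamma$ for constants depending only on $\gamma$; plain $C$ does not depend on it until $\gamma$ is fixed. Let $\chi(t)$ equal $1$ when $|G(t)|\le1-\gamma^4$, equal $0$ when $|G(t)|\ge1-\gamma^4/2$, and be linear in $|G(t)|$ in between. Then $\Pr[\chi(A)<1]=\gamma^4$. Put $\kappa=\chi/G'$ on the support of $\chi$, and $\kappa=0$ elsewhere.

**Lemma 4.** *The functions $\chi,\kappa$ are bounded by $C_\gamma$ and are $C_\gamma$-Lipschitz. For $t\in\operatorname{supp}\chi$ and all real $s$,*

$$|G(t+s)-G(t)-G'(t)s|\le C_\gamma\min\{|s|,s^2\}.$$

*Proof.* For each $d$, the density of $A$ is smooth and positive on $(-\sqrt d,\sqrt d)$. As $d\to\infty$, it converges to the Gaussian density in $C^1$ on compact sets. Hence, on the interval $\{|G|\le1-\gamma^4/4\}$, we have $G'\ge1/C_\gamma$ and $|G''|\le C_\gamma$ for all $d\ge3$. This gives the first claim.

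Since $G$ is $C$-Lipschitz, that interval contains a $c\gamma^4$-neighborhood of $\operatorname{supp}\chi$. The second claim follows from Taylor's theorem for $|s|\le c\gamma^4$, and from the Lipschitz bound otherwise. $\square$

## B Proof of Theorem 1

### B.1 Description of the procedure

Let $H(t)=(15t-10t^3+3t^5)/8$ for $|t|\le1$, and $H(t)=\operatorname{sign}t$ otherwise. Then $H(t)=\mathbb E\operatorname{sign}(t-Z)$, where $Z$ has the symmetric $C^1$ density $H'/2$ supported on $[-1,1]$.

Given $q-1$ retired batches and an active index $i$, we use the following convention. The index $j$ runs over the first batch and $l$ over the second. If $q=3$ then $k=i$, and if $q=4$ then $k$ runs over the third batch.

**REFINE$(\delta,m)$.** Set $\tau=\delta/\theta$ and $\alpha=\theta/20$. All batches have size $m$.

1. *Measure the error.* Retire $q-1$ batches. For each active $i$, set $f_i=-P_{w_i}F_i$, where
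$$F_i=\frac{\sqrt d}{pm^{q-1}}\sum_{j,k,l}\omega_{ijkl}\,\kappa\big(a(w_i,w_j)\big)\left[s_{ijkl}-H\!\left(\frac{a(w_i,w_j)-a(w_k,w_l)}\tau\right)\right]w_j.$$

2. *Correct the linear distortion.* Retire a batch $J$. Let $R$ be an orthogonal polar factor of $\frac1m\sum_{j\in J}w_jv_j^\top$, and set
$$\hat B=\frac{d+2}{2d+2}\cdot\frac1m\sum_{j\in J}f_jw_j^\top,\qquad y_i=w_i-f_i+P_{w_i}\hat Bw_i.$$

3. *Reset unreliable directions.* Let $z_i$ be $y_i-Rv_i$, scaled down to length $\alpha\sqrt d$ if it is longer. Retire a batch $J'$. Let $\Pi$ project onto the eigenvectors of $\frac1m\sum_{j\in J'}z_jz_j^\top$ with eigenvalue at most $9\alpha^2$. Output $w_i^+=N(Rv_i+\Pi z_i)$.

Rotating all the $x_i$, we may assume that $O=I$ in Definition 1. Write

$$e=w-x,\qquad\rho=|e|/\sqrt d,\qquad B=\mathbb E\,xe^\top.$$

By Definition 1 and (1),

$$\|\rho\|_2\le\delta,\quad\|\rho^2\|_2\le\theta\delta,\quad\sigma(w)\le2,\quad\|B\|\le\theta,\quad\|B\|_F\le\sqrt d\,\delta.\tag{4}$$

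Since $\delta\le\theta^3$, we also have $\tau\le1$ and $\tau^2\le\theta\delta$.

Let $\zeta=(x,w)$, and let primes denote independent copies. One term of $F$ involves the true and predicted values $A=a(x,x')$ and $\hat A=a(w,w')$. It also involves reference values $(A_*,\hat A_*)$, which equal $(a(x,x''),a(w,w''))$ for $q=3$ and $(a(x'',x'''),a(w'',w'''))$ for $q=4$. Put

$$r=\kappa(\hat A)\big[\operatorname{sign}(A-A_*)-H((\hat A-\hat A_*)/\tau)\big],\qquad\bar F=\sqrt d\,\mathbb E[rw'\mid\zeta].$$

### B.2 Bounding the bias

**Lemma 5.** $\ \varepsilon\big(P_w\bar F+e+P_xBx\big)\le(C\gamma+C_\gamma\sqrt\theta)\,\delta$.

*Proof.* Let $t=a(w,x')$. Let $t_*=a(w,x'')$ if $q=3$, and $t_*=A_*$ if $q=4$. Given $\zeta$, each of $t$, $t_*$ and $A_*$ has the law described in Section A.1, and the reference variables are independent of $\zeta'$. Put $b=\hat A-t$ and $b_*=\hat A_*-t_*$. Define

$$G_\tau(s)=\mathbb E\,G(s-\tau Z),\qquad\Psi(s)=\mathbb E\big[H((s-\hat A_*)/\tau)\mid\zeta\big]-G_\tau(s).$$

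Averaging over the reference gives

$$\mathbb E[r\mid\zeta,\zeta']=\kappa(\hat A)\big[G(A)-G_\tau(\hat A)\big]-\varphi(\hat A),\qquad\varphi=\kappa\Psi.\tag{5}$$

*The first term of (5).* Let $\Delta=A-\hat A$ and $\ell=a(e,x')+a(x,e')$, so that $\Delta=-\ell-a(e,e')$. By (1), (2) and (4),

$$\|\ell\|_2\le2\delta,\qquad\|\ell^2\|_2\le C\theta\delta,\qquad\|a(e,e')\|_2\le\theta\delta.$$

By Lemma 4 and $\mathbb EZ=0$, the first term differs from $\chi(\hat A)\Delta$ by at most $C_\gamma(\min\{|\Delta|,\Delta^2\}+\tau^2)$. The same holds with $\chi(A)$ in place of $\chi(\hat A)$, because $\chi$ is bounded and Lipschitz. Also $\min\{|\Delta|,\Delta^2\}\le4\ell^2+2|a(e,e')|$.

To remove $\chi$, apply Cauchy–Schwarz conditionally on $\zeta$:

$$\mathbb E\big[(1-\chi(A))^2a(e,x')^2\mid\zeta\big]\le\sqrt3\,\gamma^2\rho^2.$$

The term $a(x,e')$ is symmetric, so $\|(1-\chi(A))\ell\|_2\le C\gamma\delta$. The first term of (5) therefore equals $-\ell$ up to an error with $\|\cdot\|_2$ at most $(C\gamma+C_\gamma\theta)\delta$.

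Now $\sqrt d\,\mathbb E[\ell x'\mid\zeta]=e+Bx$. By the first inequality of (1), with $\sigma(w')\le2$ and $\sigma(e')\le\theta$, the first term of (5) contributes $-(e+Bx)$ to $\bar F$, up to an error of $\varepsilon$-size $(C\gamma+C_\gamma\theta)\delta$.

*The second term of (5).* This term is caused by errors in the reference, and need not be small compared with $\delta$. We show that its contribution is nearly parallel to $w$, so that $P_w$ removes it.

Condition on $\zeta$ and let $\bar b^2=\mathbb E[b^2+b_*^2\mid\zeta]$. The function $\Psi$ is the convolution of the density of $\tau Z$ with

$$s\mapsto\mathbb E\big[\operatorname{sign}(s-t_*-b_*)-\operatorname{sign}(s-t_*)\mid\zeta\big].$$

Lemma 3 and Young's inequality give $\|\Psi\|_{L^2}\le C\bar b$ and $\|\Psi'\|_{L^2}\le C\bar b/\tau$. Hence $\|\varphi'\|_{L^2}\le C_\gamma\bar b/\tau$.

Next, $\Psi+G_\tau$ is nondecreasing and $G_\tau$ is $C$-Lipschitz. Comparing $\Psi(t+b)$ with the averages of $\Psi$ over $[t+|b|,t+2|b|]$ and $[t-2|b|,t-|b|]$ gives

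$$|\Psi(t+b)|\le2\mathcal M\Psi(t)+C|b|.$$

Also $|\varphi(t+b)-\varphi(t)|\le|b|\,\mathcal M\varphi'(t)$. Writing $Y=\varphi(\hat A)-\varphi(t)$ and using (3), we obtain the conditional bounds

$$\|\varphi(\hat A)\|_2+\|Y\|_2\le C_\gamma\bar b,\qquad\|Y\|_1\le C_\gamma\bar b^2/\tau,\qquad\|Y\|_{4/3}\le\sqrt{\|Y\|_1\|Y\|_2}\le C_\gamma\bar b^{3/2}/\sqrt\tau.$$

For a unit vector $\nu\perp w$, reflecting $x'$ across $\nu^\perp$ shows that $\mathbb E[\varphi(t)\langle x',\nu\rangle\mid\zeta]=0$. By Hölder's inequality,

$$
\begin{aligned}
\big|\mathbb E[\varphi(\hat A)\langle w',\nu\rangle\mid\zeta]\big|&\le\big|\mathbb E[\varphi(\hat A)\langle e',\nu\rangle\mid\zeta]\big|+\big|\mathbb E[Y\langle x',\nu\rangle\mid\zeta]\big|\\
&\le C_\gamma\big(\theta\bar b+\min\{\bar b,\ \bar b^{3/2}/\sqrt\tau\}\big).
\end{aligned}\tag{6}
$$

It remains to average over $\zeta$. Let $\xi^2=x^\top(\mathbb E\,ee^\top)x/d$, so that $\|\xi\|_4\le C\delta$ by (2). Since $b=a(x,e')+a(e,e')$, its conditional $L^2$ norm is at most $\xi+\theta\rho$. The same bound holds for $b_*$ if $q=3$, and the bound $3\delta$ holds if $q=4$. Thus $\bar b\le C(\xi+\delta+\theta\rho)$, and

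$$\min\{\bar b,\ \bar b^{3/2}/\sqrt\tau\}\le C\big((\xi+\delta)^{3/2}/\sqrt\tau+\theta\rho\big).$$

The right side of (6) does not depend on $\nu$, and its $L^2$ norm is at most $C_\gamma\sqrt\theta\,\delta$. This bounds the $\varepsilon$-size of the contribution to $P_w\bar F$.

*The projections.* We have shown that $P_w\bar F$ is close to $-P_w(e+Bx)$. Since $\langle w,e\rangle=|e|^2/2$, we have $\varepsilon(e-P_we)=\|\rho^2\|_2/2\le\theta\delta$. Since $\|P_w-P_x\|\le\rho$, Cauchy–Schwarz, (2) and (4) give

$$\varepsilon\big((P_w-P_x)Bx\big)\le C\sqrt{\theta\delta}\,\delta\le C\theta\delta.\tag{7}$$

This proves the lemma. $\square$

### B.3 Bounding the fluctuations

**Lemma 6.** *Averaging also over the batches retired in step 1,*

$$\mathbb E|F-\bar F|^2/d\le C_\gamma\left(\frac{d\tau}{pm^{q-1}}+\frac{d\tau^2}m\right).$$

*Proof.* Let $\Delta=A-\hat A$ and $\Delta_*=A_*-\hat A_*$. Both have $L^2$ norm at most $3\delta$. We have $|r|\le C_\gamma$, and $r=0$ unless $|A-A_*|\le\tau+|\Delta|+|\Delta_*|$.

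Let $\bar r$ be the average of $|r|$ over any one of the primed points, with all other points fixed. We claim that

$$\|\bar r\|_2\le C_\gamma\tau.\tag{8}$$

Suppose the averaged point is $\zeta'$. Since $A$ has bounded conditional density,

$$\bar r\le C_\gamma\big(\tau+|\Delta_*|+\Phi(A_*)\big),\qquad\Phi(s)=\Pr\big[|A-s|\le2|\Delta|\ \big|\ \zeta\big].$$

Given $\zeta$, the variable $A_*$ also has bounded density. Lemma 3 therefore gives $\mathbb E\,\Phi(A_*)^2\le C\,\mathbb E\Delta^2$, which proves (8). If the averaged point lies in the reference pair, exchange the roles of the two pairs and condition on its partner in that pair. From (8) we also get $\mathbb Er^2\le C_\gamma\tau$.

Given all positions and current estimates, the indicators in $F$ are independent Bernoulli$(p)$ variables. They contribute at most $d\,\mathbb Er^2/(pm^{q-1})$ to $\mathbb E|F-\bar F|^2/d$.

After averaging them out, $F/\sqrt d$ is the mean of $rw'$ over $m^{q-1}$ tuples. We expand its variance given $\zeta$ over pairs of tuples.

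- Disjoint tuples are conditionally independent and contribute nothing.
- Identical tuples contribute at most $d\,\mathbb Er^2/m^{q-1}$ in total.
- Distinct overlapping tuples make up at most a $3/m$ fraction of the pairs. They are independent given $\zeta$ and their shared points. By Jensen's inequality and (8), their expected covariance is at most $C_\gamma d\tau^2$.

Adding these contributions proves the lemma. $\square$

### B.4 Proving the theorem

Write $\eta=C\gamma+C_\gamma\sqrt\theta$, with constants that may grow from line to line. At the end we choose $\gamma$, and then $\theta$, so that $\eta\le1/8$. Both are then absolute constants, and the constant in the statement of the theorem may depend on them.

**Step 1.** By Lemma 6 and Markov's inequality, $\varepsilon(F-\bar F)\le\theta\delta$ under the new conditional law, except with the probability allowed in the theorem. Lemma 5 then gives

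$$f=e+P_xBx+g,\qquad\varepsilon(g)\le\eta\delta.\tag{9}$$

In particular, $\varepsilon(f)\le3\delta$.

**Step 2.** Let $B_s$ and $B_a$ be the symmetric and antisymmetric parts of $B$. By (2),

$$\mathbb E\big[(e+P_xBx)x^\top\big]=B^\top+B-\frac{B+B^\top+(\operatorname{tr}B)I}{d+2}=\frac{2d+2}{d+2}\,B^\circ,\qquad B^\circ=B_s-\frac{\operatorname{tr}B}{2d+2}I.$$

By (4), $\|B^\circ\|\le C\theta$ and $\|B^\circ\|_F\le C\sqrt d\,\delta$. By (1), both $\mathbb E\,gx^\top$ and $\mathbb E\,fe^\top$ have Frobenius norm at most $\eta\sqrt d\,\delta$. Moreover, $\mathbb E\|\hat B-\mathbb E\hat B\|_F^2\le Cd^2\delta^2/m$. Hence, except with probability $Cd/(\theta^2m)$,

$$\|\hat B-B^\circ\|_F\le\eta\sqrt d\,\delta.$$

Arguing as in (7) for the last term below, we get

$$\varepsilon(P_w\hat Bw-P_xB^\circ x)\le\varepsilon\big((\hat B-B^\circ)w\big)+\varepsilon(B^\circ e)+\varepsilon\big((P_w-P_x)B^\circ x\big)\le\eta\delta.$$

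Now $P_xB^\circ x=P_xB_sx$ and $P_xB_ax=B_ax$. With (9), this shows that $\varepsilon(y-(I-B_a)x)\le\eta\delta$. The matrix $O=\exp(-B_a)$ is orthogonal, and $\|O-I+B_a\|_F\le\|B_a\|\|B_a\|_F\le\theta\sqrt d\,\delta$. Therefore

$$\varepsilon(y-Ox)\le\eta\delta.\tag{10}$$

We next check that $R$ aligns the pilot with $Ox$. Let $Q$ be the orthogonal matrix of Definition 2. By (1), and Lemma 1 applied to the stacked vector $(w,v)/3$, except with probability $n^{-2}$ we have

$$\frac1m\sum_{j\in J}w_jv_j^\top=(I+B^\top+E)Q^\top,\qquad\|E\|\le C\theta^2.$$

For $\|X\|\le1/4$, the polar factor $(I+X)[(I+X)^\top(I+X)]^{-1/2}$ is within $C\|X\|^2$ of $I+(X-X^\top)/2$. Thus $\|RQ-O\|\le C\theta^2$. Since $Rv-Ox=R(v-Qx)+(RQ-O)x$, for small $\theta$ we obtain

$$\sigma(Rv-Ox)\le\alpha,\qquad\Pr\big[|Rv-Ox|>\alpha\sqrt d\big]\le n^{-20}.\tag{11}$$

**Step 3.** Let $y_1=Rv+z$ and $y_2=Rv+\Pi z$. The point $y_1$ is the projection of $y$ onto the ball of radius $\alpha\sqrt d$ about $Rv$. Outside the event in (11) this ball contains $Ox$, so

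$$\varepsilon(y_1-Ox)\le\eta\delta+3n^{-10}.$$

Let $\Sigma=\mathbb E\,zz^\top$, and let $\hat\Sigma$ be its empirical version on $J'$. The vector $(\Sigma+\alpha^2I)^{-1/2}z$ has length at most $\sqrt d$. By Lemma 1, except with probability $n^{-2}$,

$$\tfrac12(\Sigma+\alpha^2I)\preceq\hat\Sigma+\alpha^2I\preceq\tfrac32(\Sigma+\alpha^2I).$$

It follows that $\sigma(\Pi z)\le5\alpha$, and that $\mathbb E|\Pi^\perp z|^2\ge4\alpha^2k$, where $\Pi^\perp=I-\Pi$ has rank $k$. By (11),

$$\big(\mathbb E|\Pi^\perp(y_2-Ox)|^2\big)^{1/2}\le\alpha\sqrt k\le\big(\mathbb E|\Pi^\perp(y_1-Ox)|^2\big)^{1/2}.$$

Since $\Pi y_2=\Pi y_1$, we conclude that $\varepsilon(y_2-Ox)\le\varepsilon(y_1-Ox)$.

We can now verify the three conditions of Definition 1 for $e^+=N(y_2)-Ox$, using $\delta\ge n^{-3}$ and $n\ge C$.

1. We have $\varepsilon(e^+)\le2\eta\delta+6n^{-10}\le\delta/2$.
2. We have $\sigma(y_2-Ox)\le6\alpha$. Since $Rv\in\mathbb S$ and $|\Pi z|\le\alpha\sqrt d$, normalization multiplies $y_2$ by a factor within $2\alpha$ of one. So $\sigma(e^+)\le6\alpha+2\alpha(1+6\alpha)\le\theta$.
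3. Outside the event in (11), $|e^+|\le4\alpha\sqrt d$. So $\mathbb E|e^+|^4/d^2\le16\alpha^2(\delta/2)^2+16n^{-20}\le\theta^2(\delta/2)^2$.

Finally, the failure probabilities $n^{-2}$ are at most $d/m$. $\square$

## C Proof of Theorem 2

### C.1 Description of the procedure

Let $m=\lfloor n/24\rfloor$, $D=pm^{q-1}$ and $\mu=\mathbb E[AG(A)]$. Note that $D\ge cM/n$. Indices follow the convention of Section B.1.

**PILOT.**

1. Retire $q-1$ batches of size $m$. For each active $i$, define $h_i\in\mathbb R^m$ by
$$h_{ij}=\frac{\sqrt{dm}}{\mu D}\sum_{k,l}\omega_{ijkl}\,s_{ijkl}.$$
2. Retire another batch of size $m$. Let $\hat\Gamma$ be the average of $h_ih_i^\top$ over it, and let $U\in\mathbb R^{m\times d}$ hold the $d$ leading orthonormal eigenvectors of $\hat\Gamma$.
3. Form $\tilde U$ by setting to zero the rows of $U$ longer than $2\sqrt{d/m}$. Output $v_i=N(\tilde U^\top h_i)$.

### C.2 A spectral gap

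For $x\in\mathbb S$, define a function $\phi_x\in L^2(\mathbb S)$ by

$$\phi_x(x')=\frac{\sqrt d}\mu\big(G(a(x,x'))-\mu\,a(x,x')\big),$$

where $\mathbb S$ carries the uniform probability measure.

**Lemma 7.** *We have $\mu^2\ge1/6$, and $\phi_x$ has norm at most $\sqrt d$. For uniform $x$, $\mathbb E[x\otimes\phi_x]=0$ and $\|\mathbb E[\phi_x\otimes\phi_x]\|\le3/7$.*

*Proof.* Let $Y=A-A'$, where $A'$ is an independent copy of $A$. Then $\mu=\mathbb E|Y|/2$, $\mathbb EY^2=2$ and $\mathbb EY^4\le12$. Hölder's inequality gives $\mathbb E|Y|\ge2^{3/2}/\sqrt{12}$, so $\mu^2\ge1/6$. Consequently $\mathbb E(G(A)-\mu A)^2=1/3-\mu^2\le\mu^2$, which bounds the norm of $\phi_x$.

By the Funk–Hecke formula, the symmetric kernel $\phi_x(x')$ acts as a scalar $\lambda_k$ on the spherical harmonics of degree $k$. The kernel is odd, so $\lambda_k=0$ for even $k$. The choice of $\mu$ gives $\lambda_1=0$, that is, $\mathbb E[x\otimes\phi_x]=0$. For $k\ge3$, the harmonics of degree $k$ have dimension at least $d(d-1)(d+4)/6\ge7d/3$. The squared Hilbert–Schmidt norm of the kernel is at most $d$, so $\lambda_k^2\le3/7$. These squares are the eigenvalues of $\mathbb E[\phi_x\otimes\phi_x]$. $\square$

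### C.3 Proving the theorem

Let $\eta$ be a small absolute constant, and take the constant in the theorem large in terms of $\eta$. Each event below that concerns the retired batches fails with probability at most $n^{-2}$.

Call an event about a generic active point *negligible* if its conditional probability is at most $n^{-25}$. By Markov's inequality, an event with unconditional probability at most $n^{-27}$ is negligible except with probability $n^{-2}$.

**Decomposition.** Write $h=h^0+h^1+h^2$. Here

$$h^0_j=\sqrt{d/m}\;G(a(x,x_j))/\mu,$$

and $h^0+h^1$ is the mean of $h$ given all positions. Both $|h^0|$ and $|h^1|$ are always at most $C\sqrt d$.

For fixed $x,x_j,x_k$, the signs $s_{ijkl}$ are independent over $l$, with mean $G(a(x,x_j))$. By Hoeffding's inequality and a union bound over $j,k$, we have $|h^1|^2\le Cd\log n/m$ outside a negligible event. Hence $\sigma(h^1)\le\eta$.

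Given the positions, $h^2$ is a sum of independent centered vectors of length at most $C\sqrt{dm}/D$, each along a coordinate axis. Its covariance is at most $(Cd/D)I$. Hence $\sigma(h^2)\le\eta$. By Lemma 2, outside a negligible event,

$$|h|^2\le L^2:=C\,(d+dm\log n/D).\tag{12}$$

**The leading eigenspace.** Let $U_0$ have rows $x_j^\top/\sqrt m$. Then $h^0=U_0x+h^\perp$, where $h^\perp_j=\phi_{x_j}(x)/\sqrt m$ is uncorrelated with $x$. Apply Lemma 1 to the vectors $(x_j,\phi_{x_j})$ and use Lemma 7. The three blocks of their empirical second moment give

$$\|U_0^\top U_0-I\|\le\eta,\qquad\sigma(U_0^\top h^\perp)\le\eta,\qquad\sigma(h^\perp)^2\le1/2.\tag{13}$$

Let $\Pi_0$ project onto the columns of $U_0$, and let $W=\mathbb E\,h^\perp(h^\perp)^\top$. By (13), $\mathbb E\,hh^\top$ is within $C\eta$ of $\Pi_0+\Pi_0^\perp W\Pi_0^\perp$. This matrix has eigenvalue $1$ on the range of $\Pi_0$, and its other eigenvalues are at most $1/2$.

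We always have $|h|^2\le Cd/p^2\le Cn^7$. So truncating $h$ at the level (12) changes its second moment by at most $Cn^{-18}$, and affects a point of the last batch with probability at most $n^{-24}$. By assumption, $L^2\log n/m$ is as small as we wish. Lemma 1, applied to half the truncated vector, gives $\|\hat\Gamma-\mathbb E\,hh^\top\|\le C\eta$. By the Davis–Kahan theorem and (13), there is an orthogonal $O$ with

$$\|U-U_0O^\top\|\le C\eta.$$

**Deleting long rows.** The rows of $U_0O^\top$ have length $\sqrt{d/m}$, and $\|U-U_0O^\top\|_F^2\le C\eta^2d$. So at most $s=\lceil C\eta^2m\rceil$ rows are deleted.

For each unit vector $\nu$ we have $\mathbb E\exp(\langle x_j,\nu\rangle^2/4)\le\sqrt2$. Take a union bound over all sets of $s$ rows and over a $1/2$-net of unit vectors of size $5^d$. It shows that every $s$-row submatrix of $U_0$ has squared norm at most

$$C\big(d+\log n+s\log(em/s)\big)/m\le C\eta.$$

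Therefore $\|\tilde U-U_0O^\top\|\le C\sqrt\eta$.

**The output.** We have

$$\tilde U^\top h-Ox=O(U_0^\top h^0-x)+(\tilde U-U_0O^\top)^\top h^0+\tilde U^\top h^1+\tilde U^\top h^2.$$

By (13) and the bounds above, each term has $\sigma$ at most $C\sqrt\eta$. We claim that each also has length at most $C\sqrt{\eta d}$ outside a negligible event. For the two middle terms this follows from the bounds on $|h^0|$ and $|h^1|$.

For fixed $x$, the vector $U_0^\top h^0$ is a sum of $m$ independent vectors of length at most $Cd/m$, with total mean $x$. Lemma 2 bounds the first term by $Cd\sqrt{\log n/m}$. Given $x$ and the retired points, the last term is a sum of independent centered vectors of length at most $Cd/D$, with total variance at most $Cd^2/D$. Lemma 2 bounds it by $Cd\sqrt{\log n/D}$. Both bounds are at most $\sqrt{\eta d}$.

Thus, with conditional probability at least $1-n^{-20}$, normalization multiplies $\tilde U^\top h$ by a factor within $C\sqrt\eta$ of one, and $|v-Ox|\le C\sqrt{\eta d}$. It follows that $\sigma(v-Ox)\le C\sqrt\eta+2\sqrt d\,n^{-10}$. Choosing $\eta$ small in terms of $\theta$ completes the proof. $\square$

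## D Proof of Theorem 3

Split the indices into three nearly equal groups $V_1,V_2,V_3$. Let $K$ be large in terms of $\beta$, and let $C_\beta$ be large in terms of $K$.

**One run.** Let $\delta_t=\theta^32^{-t}$, and let $T$ be the largest integer with $\delta_T\ge Knd/M$. Then

$$n^{-3}\le\delta_T<2Knd/M,\qquad0\le T\le3\log_2n.$$

Call PILOT and set $w=v$. For $t=0,\dots,T-1$, call REFINE$(\delta_t,m_t)$ with

$$m_t=\Big\lceil Kd\log n+\frac n{400}\,2^{-(T-t)/4}\Big\rceil.$$

The number of retired points is at most $n/6+n/14+5T(Kd\log n+1)\le\lfloor n/3\rfloor$. They can therefore all be taken from one group.

Since $pn^{q-1}\ge M/n$ and $q\le4$, we have $pm_t^{q-1}\delta_t\ge cKd\,2^{(T-t)/4}$. By Theorems 1 and 2, the final estimate is $\delta_T$-accurate except with probability at most

$$\frac1n+C\sum_{t<T}\left(\frac{2^{-(T-t)/4}}K+\frac1{K\log n}\right)\le\frac CK.$$

**Combining two runs.** Run the procedure once retiring only points of $V_1$, and once retiring only points of $V_2$. Call the outputs $w^{(1)}$ and $w^{(2)}$. By Markov's inequality, except with probability $C/K$ there are orthogonal $O_1,O_2$ such that

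$$\sum_{i\notin V_g}|w_i^{(g)}-O_gx_i|^2\le\Lambda^2:=Knd\,\delta_T^2\qquad(g=1,2).$$

Let $Q$ minimize $\sum_{i\in V_3}|w_i^{(1)}-Qw_i^{(2)}|^2$ over orthogonal matrices; it is found by one singular value decomposition. Output $y_i=w_i^{(1)}$ for $i\notin V_1$, and $y_i=Qw_i^{(2)}$ for $i\in V_1$.

Comparing $Q$ with $O_1O_2^\top$ shows that the minimum is at most $4\Lambda^2$. By the triangle inequality,

$$\sum_{i\in V_3}|(O_1-QO_2)x_i|^2\le16\Lambda^2.$$

By Lemma 1, the empirical second moments of the $x_i$ over $V_1$ and over $V_3$ lie between $I/2$ and $3I/2$, except with probability $1/n$. So the corresponding sum over $V_1$ is at most $C\Lambda^2$. It follows that $\sum_i|y_i-O_1x_i|^2\le C\Lambda^2$, and

$$\operatorname{err}(y)\le CK^{3/2}\,nd/M.$$

The total failure probability is at most $C/K\le\beta$. The algorithm makes $O(\log n)$ calls, each consisting of sums over observed comparisons and linear algebra on matrices of size at most $n$. $\square$

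## E Proof of Theorem 4

By conditioning on its internal randomness, we may assume that the estimator is deterministic. Let $k=n(d-1)$ and $\epsilon=c_0nd/M$, where $c_0\in(0,1)$ is chosen below.

**Counting answers.** Warren's theorem [23] states that $M\ge k$ real polynomials of degree at most $r$ in $k$ variables realize at most $(4erM/k)^k$ sign vectors in $\{\pm1\}^M$.

In stereographic coordinates, the configuration is described by $k$ real variables. After clearing positive denominators, each answer is the sign of a nonzero polynomial of degree at most $8$. Hence, outside a null set, the estimator has at most $(32eM/k)^k$ possible outputs.

**The probability covered by one output.** For any fixed $u\in\mathbb R^d$ and $r>0$, the set $\{x\in\mathbb S:|x-u|\le r\sqrt d\}$ lies in a cap of chordal radius $2r\sqrt d$. Its probability is therefore at most $(2r)^{d-1}$. Summing over shells,

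$$\mathbb E\exp\Big(-\frac{(d-1)|x-u|^2}{d\epsilon^2}\Big)\le\sum_{j\ge1}\big(2j\epsilon\,e^{-(j-1)^2}\big)^{d-1}\le(C\epsilon)^{d-1}.$$

By independence and Markov's inequality, for fixed $u_1,\dots,u_n$,

$$\Pr\Big[\sum_i|x_i-u_i|^2\le4nd\epsilon^2\Big]\le(C\epsilon)^k.\tag{14}$$

The orthogonal group has an $\epsilon$-net of size at most $(3/\epsilon)^{d^2}$ in operator norm. If $\operatorname{err}(y)\le\epsilon$, then the event in (14) holds with $u_i=O^\top y_i$ for some $O$ in the net.

**The union bound.** Since $\epsilon\ge c_0n^{-3}$ and $n\ge3d\log n$, we have $(3/\epsilon)^{d^2}\le(C/\sqrt{c_0})^k$. Summing over outputs and net points,

$$\Pr[\operatorname{err}(y)\le\epsilon]\le\Big(\frac{32eM}k\Big)^k\Big(\frac C{\sqrt{c_0}}\Big)^k(C\epsilon)^k\le\big(C\sqrt{c_0}\big)^k.$$

For a sufficiently small absolute constant $c_0$, this is at most $e^{-2k}\le e^{-nd}$. $\square$
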